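# Clusters or a Line: Almost-Sure Prototype Collapse under Sliced Wasserstein Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDWA mixes each class prototype with its $k$ nearest prototypes, ranked by a sliced Wasserstein distance estimated from random projections. The projections are intended only to approximate a distance. This paper asks whether they change the outcome of repeated refinement, and shows that they do. With exact distances, there are stable full-dimensional configurations in which almost all classes keep distinct prototypes. With any finite number of fresh projections per round and a mixing weight below $1/2$, only two outcomes remain from almost every start. Almost surely, either all classes merge into groups of at least $k+1$, or exactly two such groups form and all other prototypes approach the segment between them. This holds for every number of classes, every $k$, and every dimension $d\ge2$. The second outcome can occur with high probability, but disappears when each pair of classes uses its own projections.

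## 1. Introduction

Prototype-based federated learning represents each class by a mean feature vector and trains clients to align with it (Tan et al., 2022). FedCDWA (Liu et al., 2026) adds an inter-class refinement at the server. Each of the $K$ prototypes moves toward the mean of its $k$ nearest prototypes, with nearness estimated from $N_p$ random projections. The step is proposed as a regularizer that keeps classes separable. It runs in every round, and its output becomes the next alignment target.

Between two point masses, the exact sliced distance is a constant multiple of the Euclidean distance. Slicing therefore contributes only sampling noise to the ranking. This raises a natural question: *does that noise change which arrangements of classes survive repeated refinement?*

Three difficulties arise. First, the neighbor relation is not reciprocal, so the usual energy arguments for symmetric averaging do not apply. Second, clusters are not protected. One unlucky draw can make a distant class look close and pull a tight group apart, and a large group can split at an arbitrarily small scale. Third, shared projections cannot produce every neighbor graph. On a line, they almost surely give the exact ranking.

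We address the first two difficulties by tracking tight groups across scales. For the third, we use projections that isolate one line at a time. This turns the survival of a class into an incidence condition on the cluster centers.

Our contributions are the following:

- We prove that permanent clusters form from every start, for all $K$ and $k$.
- For shared projections and almost every start, we prove that a class can stay outside all clusters only if exactly two clusters form. For independent projections per pair, no class stays outside.
- We show that the two-cluster exception is real. It can retain $K-12$ distinct prototypes, all on one line.
- We show that the conclusion fails for exact distances. Our stable examples have lifetime $e^{\Theta(N_p)}$ under slicing, so the limits of many rounds and many projections do not commute.

## 2. Related Work

### 2.1. Prototype Aggregation and Sliced Distances

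FedProto (Tan et al., 2022) aggregates prototypes class by class. FedCDWA couples different classes through the sliced distance of Rabin et al. (2011). Its convergence analysis concerns gradient norms and models prototype aggregation as a within-class average. It therefore does not cover inter-class refinement.

### 2.2. Nearest-Neighbor Averaging

With exact distances, the refinement is a discrete-time version of topological opinion dynamics, the closest earlier work. Rossi & Frasca (2018) prove consensus for an asynchronous scalar model in which any two neighborhoods must overlap. They also exhibit non-clustered equilibria. Ceragioli et al. (2020) prove convergence in continuous time on the line when $K\le2k+1$ or $k=1$, and observe that larger clusters can split. Ceragioli et al. (2021) treat $k=1$ in every dimension. Papachristou & Fotakis (2021) discuss convergence of a related exact-distance update. These works do not consider sliced rankings, and Theorem 4.2 below shows that our classification is false for exact ones.

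### 2.3. Averaging with Random Interactions

Cheng et al. (2024) prove almost-sure clustering for a bounded-confidence model by treating randomness as a control, a method they credit to Chen (2017). We use the same viewpoint. Their model gives every interaction graph a uniformly positive probability, which fails here. Alidou et al. (2025) control nearly formed clusters by multi-step drift estimates, in a spirit similar to our Lemma A.6. Their model uses pairwise interactions on a sphere. To our knowledge, no earlier result classifies the outcomes of nearest-neighbor averaging under random projections.

## 3. Methodology

### 3.1. Problem Formulation

Let $x_1^t,\dots,x_K^t\in\mathbb R^d$ be the prototypes before round $t$, where $d\ge2$. Fix $1\le k<K$ and $0<\lambda<1$, and write $n=k+1$. Equations (17)–(19) of Liu et al. (2026) become

$$
D_t[i,j]=\Big(\frac1{N_p}\sum_{h=1}^{N_p}\langle\theta_h,x_i^t-x_j^t\rangle^2\Big)^{1/2},\tag{1}
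$$

$$
x_i^{t+1}=(1-\lambda)x_i^t+\frac{\lambda}{k}\sum_{j\in\mathcal N_i^t}x_j^t.\tag{2}
$$

Here $\mathcal N_i^t$ contains the $k$ classes $j\ne i$ with smallest $D_t[i,j]$, with ties broken by lowest index. The directions are independent, uniform on the unit sphere, and redrawn in each round.

The source does not specify whether different pairs share directions, so we treat both options. Under **shared sampling**, all pairs use the same $N_p$ directions. Under **pairwise sampling**, each unordered pair draws its own. **Exact refinement** uses the limit $D_t[i,j]=|x_i^t-x_j^t|/\sqrt d$.

The iteration isolates the server operator. It describes training only in the idealized case where class means reach their broadcast targets. In particular, it omits the supervised loss.

A set $C$ of classes is *closed* in round $t$ if $\mathcal N_i^t\subseteq C$ for all $i\in C$. It is a *cluster* with *center* $a$ if:

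- it has at least $n$ members and is closed in all sufficiently late rounds;
- its members converge to $a$ exponentially fast;
- $\liminf_t|x_j^t-a|>0$ for every $j\notin C$.

A class in no cluster is *free*. The process *collapses* if no class is free. It then converges to at most $\lfloor K/(k+1)\rfloor$ distinct points.

### 3.2. Multiscale Cluster Tracking

A group of at least $n$ classes with diameter $\rho$ selects a given outsider at distance $r$ with probability $O(\rho/r)$. Such an error can expand the group to size $r$, so its expected cost in diameter need not decay with $r$. Its expected cost in the *square root* of the diameter is $O(\rho/\sqrt r)$, which does decay. We use this to show that tight groups persist, at first with changing members and eventually with fixed ones.

### 3.3. Line Isolation

When all directions are almost orthogonal to a line through a center, the classes on that line select only one another. Long runs of such rounds draw these classes between the centers on the line. Hence every line through a free class and a center must contain a second center. The centers are generically in general position, and we show that this leaves only the case of two centers.

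### 3.4. Convergence Analysis

The assumptions and proofs are given in Appendix A.

**Theorem 3.1** (Cluster Formation). *Under either sampling rule and from every start, almost surely at least one cluster forms, and every prototype approaches the convex hull of the centers.*

**Theorem 3.2** (Clusters or a Line). *Let $N_p\ge1$ be finite.*

*(a) Under pairwise sampling, the process collapses almost surely from every start.*

*(b) Under shared sampling, suppose $\lambda<1/2$. For Lebesgue-almost every start, almost surely, either the process collapses, or there are exactly two clusters and every prototype approaches the segment between their centers. For given $K$ and $k$, the same holds for all but finitely many $\lambda\in[1/2,1)$.*

FedCDWA uses $\lambda=0.4$. Its reported pairs $(K,k)=(10,5)$ and $(100,70)$ allow only one cluster, as in the known small-group regime. The new content concerns $K\ge2k+2$.

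Some starts must be excluded in (b). Take $k=2$, three classes at each corner of a square, and one class at its center. Number the classes so that, on each diagonal, the two smallest corner indices lie at opposite ends. Almost surely nothing moves, which leaves four clusters and a free class.

## 4. Examples

This section gives exact constructions in place of numerical experiments. Write $\|x\|=\max_i|x_i|$. Implied constants do not depend on $N_p$ or $\varepsilon$. The proofs are in Appendix B.

### 4.1. Survival on a Line

**Theorem 4.1** (The Exception Occurs). *Let $k=4$, let $K$ be sufficiently large, and use shared sampling. There is a configuration $y$ such that, if $\|x^0-y\|<\varepsilon$, then with probability $1-O(\varepsilon)$ the process converges to a collinear configuration with exactly $K-12$ distinct points. For each $k\ge6$, a collinear limit with free classes occurs in the same sense for some $K$.*

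### 4.2. Effect of Exact Distances

**Theorem 4.2** (Stability and Lifetime). *Let $k\ge3$, $m\ge1$, $d=m(k-1)$, and $K=(m+k+1)k^m$. There is a configuration $y$ with the following properties whenever $\varepsilon$ is small and $\|x^0-y\|<\varepsilon$.*

*(a) Exact refinement converges to a configuration that affinely spans $\mathbb R^d$. A fraction $m/(m+k+1)$ of the classes have a limit shared with no other class.*

*(b) Under shared sampling, the exit time $\tau=\min\{t:\|x^t-y\|\ge\varepsilon\}$ satisfies*

$$
K^{-3}e^{c_1N_p}\le\mathbb E\tau\le e^{c_2N_p}
$$

*for constants $c_1,c_2>0$.*

*(c) Under shared sampling with $\lambda<1/2$, the process collapses with probability $1-O(\sqrt\varepsilon)$ from almost every such start.*

## 5. Conclusion

Sampling the sliced distance changes the long-run behavior of inter-class refinement. Exact distances can preserve a full-dimensional arrangement in which almost all classes are distinct. Finitely many fresh projections generically leave either at most $K/(k+1)$ points or a subset of a line. In that setting, any richer lasting geometry must be maintained by client training.

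We do not claim that free classes always converge on the segment. We also give no general bound on the time at which clusters become permanent. That time, and the interaction with the supervised loss, are natural subjects for further work.

## Impact Statement

This work is theoretical. It identifies a way in which a randomized distance estimate can erase class distinctions, and makes no claim about the measured accuracy of a trained system.

## A. Convergence Analysis of Sliced Refinement

We use the following notation:

- $\mathcal F_t$ is the history before the directions of round $t$ are drawn.
- $\operatorname{diam}_tC=\max_{i,j\in C}|x_i^t-x_j^t|$. An *$n$-set* is a set of $n$ classes.
- $\Omega$ is the set of subsequential limits of $(x^t)$. It is nonempty and compact, since (2) takes convex combinations.
- A *nucleus* is a point whose distance to its $n$-th nearest prototype tends to zero. The random set $\mathcal A$ of nuclei has at most $K/n$ elements.
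- $w=\min\{1-\lambda,\lambda/k\}$, $\kappa=3\sqrt d$, and $A=2K^2\sqrt d/w$.

We also use Lévy's zero–one law: $\mathbb P(G\mid\mathcal F_t)\to\mathbf 1_G$ almost surely for every $G\in\mathcal F_\infty$.

### A.1. Assumptions

**Assumption A.1** (Sampling). The process is that of Section 3.1, with finite $N_p$ and either sampling rule. This is assumed throughout Appendix A.

**Assumption A.2** (Nonsingular Mixing). The matrix $(1-\lambda)I+(\lambda/k)M$ is invertible for every $K\times K$ zero–one matrix $M$ with zero diagonal and row sums $k$.

Assumption A.2 holds for $\lambda<1/2$ by strict diagonal dominance. It fails for only finitely many $\lambda$, since each of the finitely many determinants is a polynomial equal to $1$ at $\lambda=0$. It enters only through Lemma A.9.

### A.2. Lemmas

**Lemma A.3** (Recurrence).

*(a) Let $E_t\in\mathcal F_t$ and $G_t\in\mathcal F_\infty$ satisfy $\mathbb P(G_t\mid\mathcal F_t)\ge p>0$ on $E_t$. Almost surely, if $E_t$ occurs infinitely often, so does $E_t\cap G_t$.*

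*(b) Almost surely, for every $y\in\Omega$ and every nonempty open set $V$ of direction arrays, there are times $t_m\to\infty$ with $x^{t_m}\to y$, directions in $V$, and neighbor sets independent of $m$. Applying (2) to $y$ with these sets gives a point of $\Omega$.*

*Proof.* For $t\ge s$, the event $\bigcup_{u\ge s}(E_u\cap G_u)$ has conditional probability at least $p$ on $E_t$. Lévy's law, applied for each $s$, gives (a).

For (b), apply (a) to the events that $x^t\in U$ and that the directions of round $t$ lie in $V$. Let $U$ and $V$ range over countable bases. Then pass to a subsequence with constant neighbor sets. The updated configuration is $\lim_m x^{t_m+1}$. $\square$

**Lemma A.4** (Small Projections). *For $v\ne0$, $s\ge0$, and independent uniform directions,*

$$
\mathbb P\big(|\langle\theta,v\rangle|\le s\big)\le\frac{\sqrt d\,s}{|v|},
\qquad
\mathbb P\Big(\frac1{N_p}\sum_h\langle\theta_h,v\rangle^2\le s^2\Big)\le\frac{\kappa s}{|v|}.\tag{3}
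$$

*If $|C|\ge n$, $i\in C$, and $x_j^t\ne x_i^t$, then*

$$
\mathbb P(j\in\mathcal N_i^t\mid\mathcal F_t)\le\frac{\kappa\operatorname{diam}_tC}{|x_i^t-x_j^t|}.\tag{4}
$$

*Proof.* We may take $|v|=1$ and $s\le1$. For $d=2$, the first probability is $(2/\pi)\arcsin s\le s$. For $d\ge3$, the density of $\langle\theta,v\rangle$ is at most $\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))\le\sqrt d/2$.

On the second event, at least half the projections have modulus at most $\sqrt2s$. Markov's inequality bounds its probability by $2\sqrt{2d}\,s\le\kappa s$.

Finally, at least $k$ other classes have sliced distance at most $\operatorname{diam}_tC$ from $i$. So $j\in\mathcal N_i^t$ implies $D_t[i,j]\le\operatorname{diam}_tC$. $\square$

**Lemma A.5** (Closed Sets). *Let a set $C$ of at least $n$ classes follow (2) with arbitrary neighbor sets.*

*(a) Suppose $C$ is closed in rounds $s,\dots,s+T-1$, and put $D=\operatorname{diam}_sC$. At some time $t$ in this range, there are $n$-sets $S,S'\subseteq C$ and classes $i\in S$, $j\in S'$ with*

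$$
\max\{\operatorname{diam}_tS,\operatorname{diam}_tS'\}\le AD/T,
\qquad |x_i^t-x_j^t|\ge\operatorname{diam}_tC/A.
$$

*(b) Suppose $C$ is closed in all rounds, and $y_C$ is a subsequential limit. The convex hulls of $x_C^t$ decrease to that of $y_C$. Each vertex of this hull carries at least $n$ classes of $y_C$.*

*Proof.* For a unit vector $u$, let $p_1\le\dots\le p_{|C|}$ be the projections of $x_C^t$ on $u$. Put

$$
W_t(u)=p_{|C|}-p_1,\qquad \sigma_t(u)=(p_n-p_1)+(p_{|C|}-p_{|C|-n+1}).
$$

In a closed round, each update averages $n$ members of $C$ with weights at least $w$. Each new projection is therefore at least $p_1+w(p_n-p_1)$. The same argument at the upper end gives

$$
W_{t+1}(u)\le W_t(u)-w\,\sigma_t(u).\tag{5}
$$

For (a), sum (5) and average over uniform $u$. Some $t$ in the range has $\mathbb E_u\sigma_t(u)\le D/(wT)$. Thus $\sigma_t(u)\le2D/(wT)$ with probability at least $1/2$. By (3) and a union bound, with probability greater than $1/2$ all pairs in $C$ satisfy

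$$
|\langle u,x_i^t-x_j^t\rangle|\ge|x_i^t-x_j^t|/(K^2\sqrt d).
$$

Choose $u$ with both properties. Let $S$ and $S'$ be the lowest and highest $n$ classes, and let $i$ and $j$ be the two extremes.

For (b), the hulls are nested and converge along a subsequence to the hull of $y_C$. By (5), $\sigma_t(u)\to0$ for every $u$. Hence the lowest $n$ projections of $y_C$ coincide. Choose $u$ whose minimum over the hull is attained only at the given vertex. $\square$

**Lemma A.6** (Persistence of Tight Sets). *There is a constant $B=B(K,k,d,\lambda)$ such that, for every time $s$, every $n$-set $S$, and every $i\in S$,*

$$
\mathbb E\big[\operatorname{dist}(x_i^s,\mathcal A)^{1/2}\mid\mathcal F_s\big]\le B\,(\operatorname{diam}_sS)^{1/2}.\tag{6}
$$

*Proof.* Define

$$
L_0=1,\qquad T_j=\lceil32AL_j\rceil+1,\qquad L_{j+1}=(24\kappa K^3T_jL_j)^2.
$$

**Part 1: One Stage.** Put $\rho=\operatorname{diam}_sS$ and $o=x_i^s$, and first suppose $\rho>0$. The stage begins at level $0$. On entering level $j$, fix $C_j$ to be the set of classes currently within distance $L_j\rho$ of $o$. Then repeat the following steps.

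1. If a class outside $C_j$ is within distance $L_{j+1}\rho$ of $o$, enter level $j+1$ without running a round.
2. Otherwise, run one round. If $C_j$ is not closed in it, stop with *failure* and set $S'=S$.
3. If $C_j$ was closed and now contains an $n$-set $S'$ of diameter at most $\rho/16$, stop with *success*.

Closed rounds keep $C_j$ in its ball. Hence $S\subseteq C_0\subsetneq C_1\subsetneq\cdots$, and only levels $j<K$ occur. Apply Lemma A.5(a) after the first round of level $j$, with $D\le2L_j\rho$. It shows that at most $T_j$ rounds are run at that level. The stage therefore ends at a stopping time, after at least one and at most $\sum_{j<K}T_j$ rounds.

**Part 2: Cost of Failure.** On success, put $R=0$. On failure, consider the outsiders selected by members of $C_j$ in the last round. Let $R$ be their largest distance from $o$ before that round. After that round, $S$ lies within distance $R$ of $o$.

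Whenever a round is run at level $j$, each outsider is at some distance $r>L_{j+1}\rho\ge2L_j\rho$ from $o$. It is then at distance at least $r/2$ from every member of $C_j$. By (4), a given member selects it with probability at most $4\kappa L_j\rho/r$. Summing over levels, rounds, and pairs gives

$$
\mathbb E\big[\sqrt{2R}\mid\mathcal F_s\big]
\le\sum_{j<K}6\kappa K^2T_jL_j\sqrt{\rho/L_{j+1}}=\tfrac14\sqrt\rho.
$$

The final diameter $\rho'$ of $S'$ is at most $\rho/16$ on success and at most $2R$ on failure. Therefore

$$
\mathbb E\big[\sqrt{\rho'}\mid\mathcal F_s\big]\le\tfrac12\sqrt\rho.\tag{7}
$$

If $\rho=0$, then (4) shows that almost surely $S$ does not move. In that case the stage is one round, with $S'=S$ and $R=0$.

**Part 3: Iteration.** Start the next stage from $S'$ and one of its members, and continue indefinitely. The directions after a stopping time are fresh, so the same estimates hold in every stage. Write $\rho_m,o_m,R_m$ for the quantities of stage $m\ge0$, and put $Y_m=L_K\rho_m+R_m$. By (7),

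$$
\mathbb E\Big[\sum_m\sqrt{Y_m}\ \Big|\ \mathcal F_s\Big]\le B\sqrt\rho,
\qquad B=2(\sqrt{L_K}+1).
$$

Since $|o_{m+1}-o_m|\le Y_m$, the points $o_m$ converge almost surely to a point $a$ with $|a-x_i^s|^{1/2}\le\sum_m\sqrt{Y_m}$. Throughout stage $m$, at least $n$ classes lie within distance $Y_m$ of $o_m$. Since $Y_m\to0$, the point $a$ is a nucleus. $\square$

**Lemma A.7** (Permanent Membership). *Almost surely, every point carrying at least $n$ classes in some $y\in\Omega$ is the center of a cluster. In particular, every nucleus is a center.*

*Proof.* **Part 1: Small Splits Stop.** Call time $t$ an *$\eta$-split* if there are $n$-sets $S\ni i$ and $S'\ni j$ with

$$
0<\Delta:=|x_i^t-x_j^t|\le\eta,
\qquad \max\{\operatorname{diam}_tS,\operatorname{diam}_tS'\}\le\frac{\Delta}{48B^2}.
$$

By (6) and Markov's inequality, each of $x_i^t,x_j^t$ has a nucleus within distance $\Delta/3$ with conditional probability at least $3/4$. So, with conditional probability at least $1/2$, two distinct nuclei are within $2\eta$ of each other. By Lévy's law, infinitely many $\eta$-splits almost surely imply this event.

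The set $\mathcal A$ is finite. Hence almost surely there are a rational $\eta>0$ and a time $t_0$ from which no $\eta$-split occurs.

**Part 2: Small Closed Sets Contract.** Put $T=\lceil96A^2B^2\rceil$. Suppose $|C|\ge n$, $s\ge t_0$, $D=\operatorname{diam}_sC\le\eta$, and $C$ is closed for the next $T$ rounds. We claim that

$$
\operatorname{diam}_{s+T}C\le D/2.\tag{8}
$$

Otherwise, the diameter exceeds $D/2$ throughout these rounds. Lemma A.5(a) then gives two $n$-sets with $D/(2A)<\Delta\le D$ and diameters at most $AD/T\le\Delta/(48B^2)$. This is an $\eta$-split, a contradiction.

**Part 3: Trapping.** Fix a set $C$ with $|C|\ge n$, a rational $\delta>0$, and an open ball $U$ with rational center and radius. Let $E_s$ be the event that $x_C^s$ lies in $U$ and $\operatorname{diam}_sC\le\delta/(4\kappa K^2T)$. Let $H_s$ be the event that some $t\ge s$ satisfies all of the following:

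- $\operatorname{diam}_tC\le2^{-\lfloor(t-s)/T\rfloor}\operatorname{diam}_sC$;
- every outsider is at distance at least $\delta$ from every member of $C$;
- $C$ is not closed in round $t$.

On $E_s$, summing (4) gives

$$
\mathbb P(H_s\mid\mathcal F_s)\le2T\kappa K^2\operatorname{diam}_sC/\delta\le1/2.
$$

By Lemma A.3(a), if $E_s$ occurs infinitely often, so does $E_s\setminus H_s$. This holds almost surely for all of the countably many triples $(C,\delta,U)$ at once.

Now let $a$ be a point as in the statement. Among all configurations in $\Omega$, choose one with the most classes at $a$, and call this set of classes $C$. By compactness and maximality, there is a rational $\delta\in(0,\eta/2)$ such that at most $|C|$ classes lie within $2\delta$ of $a$ at all late times. Choose a rational ball $U$ containing $a$ and contained in the $\delta$-ball around $a$.

The event $E_s$ occurs infinitely often. Choose a late $s\ge t_0$ at which $E_s\setminus H_s$ occurs. We show by induction that $C$ is closed in every round $t\ge s$.

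Suppose it is closed in rounds $s,\dots,t-1$. Then $x_C^t$ lies in $U$, so all outsiders are farther than $2\delta$ from $a$. This gives the second condition above, and (8) gives the first. Since $H_s$ does not occur, $C$ is closed in round $t$.

By (8), the diameter of $C$ decays exponentially. Its nested hulls all contain the subsequential limit $a$, and outsiders stay farther than $2\delta$ from $a$. Thus $C$ is a cluster with center $a$. $\square$

**Lemma A.8** (Line Isolation). *Under shared sampling, the following holds almost surely. Let $y\in\Omega$, let $\ell$ be a line containing a center, and put $J=\{i:y_i\in\ell\}$.*

*(a) There is $y'\in\Omega$ in which every $i\in J$ has been updated from $y$ by (2), using $k$ Euclidean nearest classes within $J\setminus\{i\}$.*

*(b) If $J$ contains a free class, then $\ell$ contains at least two centers.*

*Proof.* The set $J$ contains a cluster, so $|J|\ge n$. Choose a unit vector orthogonal to $\ell$ but not orthogonal to any $y_l-y_i$ with $i\in J$ and $l\notin J$. This is possible because $d\ge2$. A small perturbation gives a direction $\theta$, not orthogonal to $\ell$, such that

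$$
|\langle\theta,y_i-y_j\rangle|<|\langle\theta,y_i-y_l\rangle|
\qquad(i,j\in J,\ l\notin J).
$$

The same inequality holds when $i,j,l\in J$ and $|y_i-y_j|<|y_i-y_l|$, since projection scales all distances on $\ell$ by one positive factor. These finitely many strict inequalities persist for nearby directions and configurations. Squaring and averaging transfers them to (1) when all $N_p$ directions are near $\theta$. Lemma A.3(b) gives (a).

For (b), suppose $a$ is the only center on $\ell$ and $i\in J$ is free. Iterate (a) to obtain a sequence in $\Omega$. Classes on $\ell$ stay on $\ell$, so the set of such classes is eventually constant. From then on, this set follows (2) and is closed.

Let $y^*\in\Omega$ be a limit point of the sequence. By Lemma A.5(b), each endpoint of the hull of these classes carries at least $n$ classes in $y^*$. By Lemma A.7, each endpoint equals $a$. Hence $y_i^*=a$, which is impossible for a free class. $\square$

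**Lemma A.9** (Generic Centers). *Under Assumption A.2, let $Z\subseteq(\mathbb R^d)^q$ be a Borel null set. For almost every start, almost surely no ordered $q$-tuple of distinct centers lies in $Z$.*

*Proof.* Fix the entire sequence of directions, a time $s$, and disjoint sets $C_1,\dots,C_q$ of size at least $n$. Run each $C_r$ alone from time $s$. Let $\Phi_r(x_{C_r})$ be its common limit, when there is one.

Neighbor choices depend only on differences of prototypes. Translating all members of $C_r$ therefore preserves the domain of the Borel map $\Phi_r$ and translates its value by the same vector. Use as coordinates one member of each $C_r$ and the differences from that member. With the differences fixed, $(\Phi_1,\dots,\Phi_q)$ is either undefined or a translation of the $q$ chosen positions. By Fubini's theorem, the configurations with $(\Phi_1,\dots,\Phi_q)\in Z$ form a null set.

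The map $x^0\mapsto x^s$ agrees at each point with one of finitely many invertible linear maps. So the preimage of this null set is null. Any $q$ clusters are closed from some time $s$ on, and their centers are then the values $\Phi_r(x^s_{C_r})$. Take the countable union over $s$ and $C_1,\dots,C_q$, and apply Fubini's theorem to the start and the directions. $\square$

### A.3. Theorems

*Proof of Theorem 3.1.* Apply Lemma A.5(b) to the set of all classes. The hulls decrease to a polytope whose vertices each carry at least $n$ classes in a limit configuration. By Lemma A.7, these vertices are centers. $\square$

*Proof of Theorem 3.2.* In any $y\in\Omega$, a free class is not at a center. By Lemma A.7, it therefore shares its position with at most $k-1$ other classes.

**Part 1: Pairwise Sampling.** Suppose $i$ is free, and let $a$ be a center. Choose $y\in\Omega$ minimizing $|y_i-a|$. This minimum is positive.

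For pairs $\{i,j\}$ with $y_j=a$, choose directions orthogonal to $y_i-a$. For pairs with $y_j\notin\{y_i,a\}$, choose directions parallel to $y_i-y_j$. Near this direction array and near $y$, class $i$ selects only classes $j$ with $y_j\in\{y_i,a\}$, and at least one has $y_j=a$. Lemma A.3(b) gives $y'\in\Omega$ with

$$
|y_i'-a|\le(1-\lambda/k)|y_i-a|,
$$

contradicting minimality.

**Part 2: Shared Sampling.** Under Assumption A.2, Lemma A.9 lets us assume the following, since each fails only on a null set when $d\ge2$.

1. No three centers are collinear.
2. No three lines through disjoint pairs of centers have a common point.
3. The midpoint of two centers does not lie on the line through two others.

Suppose $i$ is free. Take $y\in\Omega$ and put $z=y_i$. By Lemma A.8(b) and property 1, the lines through $z$ partition the centers into pairs. By property 2, there are at most two pairs.

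Suppose there are two, with lines $\ell=a_1a_2$ and $\ell'=a_3a_4$ meeting at $z$. We claim that, in every configuration of $\Omega$, a free class on $\ell$ is at $z$. Indeed, let $z'$ be its position. The line $z'a_3$ meets $\ell$ only at $z'$, which is not a center. Its second center must therefore be $a_4$. Hence $z'\in\ell\cap\ell'=\{z\}$.

By property 3, $z$ is strictly closer to one of $a_1,a_2$, say $a_1$. Apply Lemma A.8(a) to $y$ and $\ell$. All neighbors of $i$ are at $z$ or $a_1$, and at least one is at $a_1$. So $y_i'\in\ell\setminus\{z\}$, contradicting the claim.

Thus a free class forces exactly two centers. Theorem 3.1 shows that every prototype approaches the segment between them. $\square$

## B. Analysis of the Examples

Call $y$ a *strict equilibrium* if:

- no location carries more than $n$ classes;
- for each $i$, all choices of its $k$ Euclidean nearest other classes give the same multiset of locations;
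- the mean of that multiset is $y_i$.

An *anchor* is a location with $n$ classes. A round is *admissible* if every $\mathcal N_i^t$ is a set of $k$ nearest other classes in $y$.

### B.1. Lemmas

**Lemma B.1** (Local Stability). *Let $y$ be a strict equilibrium. An admissible round does not increase $\|x-y\|$. There are constants $c$ and $\gamma<1$ with the following property. If $\|x^0-y\|<\varepsilon$, there is $\bar y$, determined by $x^0$, such that $\|\bar y-y\|<\varepsilon$ and*

$$
\|x^t-\bar y\|\le c\gamma^t\varepsilon
$$

*whenever all rounds before $t$ are admissible. If there are exactly two anchors $a,b$, then $y_i=a+\pi_i(b-a)$ and $\bar y_i=\bar a+\pi_i(\bar b-\bar a)$ for the same numbers $\pi_i\in[0,1]$ and some points $\bar a,\bar b$.*

*Proof.* Every admissible update matrix is stochastic and fixes $y$, which gives the first claim.

All these matrices induce the same Markov chain on locations, and anchors are absorbing. From each location an anchor can be reached. Indeed, an extreme point of the set of reachable locations is the mean of its neighbors, so it must carry $n$ classes.

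Let $\pi_i(a)$ be the probability of absorption at $a$ from $y_i$. The position of the chain is a martingale, so $y_i=\sum_a\pi_i(a)a$. Let $\bar a$ be the mean of $x^0$ over the classes of anchor $a$, and put $\bar y_i=\sum_a\pi_i(a)\bar a$. Then $\|\bar y-y\|<\varepsilon$, and every admissible matrix fixes $\bar y$.

On anchor classes, each admissible round multiplies $x-\bar y$ by $\beta=1-\lambda-\lambda/k\in(-1,1)$. Each row of a product of $K$ admissible matrices puts mass at least $w^K$ on anchor classes. The largest error $e_t$ among the remaining classes therefore satisfies

$$
e_t\le2\varepsilon,\qquad e_{t+K}\le(1-w^K)e_t+2\varepsilon|\beta|^t.
$$

This gives exponential decay. For two anchors, take $\pi_i=\pi_i(b)$. $\square$

### B.2. Theorems

*Proof of Theorem 4.1.* **Part 1: Collinear Equilibria Persist.** Let $y$ be a strict equilibrium with two anchors. Let $\xi>0$ be the smallest positive difference between numbers of the form $|\pi_i-\pi_j|$.

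Under shared sampling, $D_t[i,j]=|x_i^t-x_j^t|_t$ for a seminorm $|\cdot|_t\le|\cdot|$. If all earlier rounds are admissible, Lemma B.1 gives

$$
\Big|D_t[i,j]-|\pi_i-\pi_j|\,|\bar b-\bar a|_t\Big|\le2c\gamma^t\varepsilon.
$$

Round $t$ is then admissible unless $\xi|\bar b-\bar a|_t\le4c\gamma^t\varepsilon$. By (3), the probabilities of these events sum to $O(\varepsilon)$. Outside them, $x^t\to\bar y$. For small $\varepsilon$, this limit is collinear and has the same multiplicities as $y$.

**Part 2: A Long Chain.** Let $k=4$, $M=K-17$, and $\zeta=(\sqrt5-3)/2$, so that $\zeta^2+3\zeta+1=0$. Define

$$
g_j=1-\frac{\zeta^j+\zeta^{M+1-j}}{1+\zeta^{M+1}},\qquad0\le j\le M+1.
$$

Then $g_0=g_{M+1}=0$, and $g_{j-1}+3g_j+g_{j+1}=5$ for $1\le j\le M$.

On a line, put $p_{-1}=p_0=0$ and $p_j=g_1+\dots+g_j$. Place one class at each of $p_{-1},\dots,p_{M+1}$. Place two classes at each of $-g_1/2$ and $p_M+g_1/2$, and five at each of $-3g_1/2$ and $p_M+3g_1/2$. This gives $K$ classes at $K-12$ locations, symmetric under reflection.

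As $M\to\infty$, the gaps in the left half approach $1-\zeta^j$ uniformly. These values begin $1.382,\ 0.854,\ 1.056,\ 0.979$. For large $M$, all of $g_1,\dots,g_M$ exceed $0.85$, and

$$
1.38<g_1<1.39,\qquad2.23<g_1+g_2<2.24,\qquad g_j+g_{j+1}<2.04\quad(2\le j\le M-2).
$$

We check the non-anchor classes in the left half.

- A class at $-g_1/2$ selects its twin, both classes at $0$, and one anchor class. The displacements sum to $2(g_1/2)-g_1=0$.
- A class at $0$ selects its twin, both classes at $-g_1/2$, and $p_1$. The displacements again sum to zero.
- From $p_1$, the classes $p_{-1},p_0,p_2,p_3$ are within $2.04$. All others are farther than $2.07$.
- For $2\le j\le M/2$, the points $p_{j\pm1},p_{j\pm2}$ are within $2.24$ of $p_j$. All other locations are farther than $2.55$. When $j=2$, the double location $p_0$ is strictly the farthest of the four, so exactly one of its classes is selected.

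In the last two cases, the displacements sum to $g_{j+2}+2g_{j+1}-2g_j-g_{j-1}$. This vanishes by subtracting consecutive instances of the recurrence. Thus $y$ is a strict equilibrium with two anchors.

**Part 3: Other Values of $k$.** We scale the four-location example of Rossi & Frasca (2018). For $k\ge6$, choose an integer $f$ with $n/3<f<n/2$. Place $n$ classes at each of $0$ and $1$, and $f$ classes at each of $f/n$ and $1-f/n$.

Since $1-2f/n<f/n$, a class at $f/n$ and its neighbors consist of all $2f$ middle classes and $n-2f$ classes at $0$. Their mean is $f/n$. By symmetry, this is a strict equilibrium, and Part 1 applies. $\square$

*Proof of Theorem 4.2.* Let $v_1,\dots,v_k\in\mathbb R^{k-1}$ be the unit vertices of a centered regular simplex. Their pairwise inner products are negative, and their common distance is $\sqrt{2k/(k-1)}\le\sqrt3$.

Place $n$ classes at each of the $k^m$ points $(v_{j_1},\dots,v_{j_m})$. Also place one class at each of the $mk^m$ points obtained by dividing exactly one block by $n$.

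Consider such a single class, with shortened block $v_j/n$. Changing $j$ gives $k-1$ single classes at distance at most $\sqrt3/n<k/n$. Restoring the block to $v_j$ gives its own anchor, at distance $k/n$. Every other location is strictly farther:

- changing the index of a full block, or replacing $v_j/n$ by $v_l$ with $l\ne j$, costs more than $1$;
- shortening a different block instead costs at least $\sqrt2\,k/n$.

The $k$ neighbors agree with the class in all other blocks. Their mean in the shortened block is $(v_j-v_j/n)/k=v_j/n$. Hence $y$ is a strict equilibrium.

**Part 1: Exact Distances.** For small $\varepsilon$, all strict comparisons of distances in $y$ persist in its $\varepsilon$-neighborhood. By induction, every exact round is admissible, and $x^t\to\bar y$ by Lemma B.1. Since $\bar y$ is close to $y$, it spans $\mathbb R^d$ and the $mk^m$ single classes remain isolated. This proves (a).

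**Part 2: Lifetime.** In a fixed small neighborhood of $y$, suppose $|y_i-y_j|<|y_i-y_l|$. Then $D_t[i,l]^2-D_t[i,j]^2$ is an average of $N_p$ conditionally independent, uniformly bounded variables. Their mean is bounded below by a positive constant. By Hoeffding's inequality and a union bound, a round is inadmissible with probability at most $K^3e^{-c_1N_p}$. Only an inadmissible round can cause an exit, which gives the lower bound in (b).

For the upper bound, take a single class $i$ and its own anchor $a$. The line through them contains no other location. As in Lemma A.8(a), there is a cap of directions, of probability $p>0$, that isolates this line for all configurations near $y$. If all directions fall in the cap, every neighbor of $i$ belongs to $a$. Then

$$
|x_i^{t+1}-y_i|\ge\lambda k/n-\varepsilon>\varepsilon.
$$

Each round thus causes an exit with probability at least $p^{N_p}$, so $\mathbb E\tau\le p^{-N_p}$.

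**Part 3: Collapse.** Choose three anchors. Their pairwise distances exceed $\sqrt2$, and the classes of each have initial diameter at most $2\varepsilon$. By (6), with probability at least $1-6B\sqrt{2\varepsilon}$, each anchor has a nucleus within distance $1/4+\varepsilon$. By Lemma A.7, there are then at least three clusters. Theorem 3.2(b) forces collapse, which proves (c). $\square$
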